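\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{\mathfrak{R}_{\widehat{\mathcal{T}}}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\title{On the Generalization of Unsupervised Pretraining:\\ A Hold-out Proof}
\author{Claude}
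\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Hong, Zhou and Mahdavi bounded the excess risk of a model that is pre-trained without labels and then fine-tuned on a downstream task. Their proof calls on uniform convergence with empirical Rademacher complexity, which in turn rests on symmetrization with a ghost sample and on McDiarmid's inequality. This paper gives a short, self-contained proof that needs neither. We read each vector of Rademacher signs as a choice of points to hold out. An algebraic identity then bounds the estimation error, on every sample, by twice the empirical Rademacher complexity plus an average of hold-out errors, and Hoeffding's lemma controls that average. The argument proves the whole theorem, for every sample size and confidence level, with smaller constants.
\end{abstract}

\section{Introduction}

A common way to learn from few labels is to train a representation on unlabeled data and then fit a small prediction head on top of it. The main theorem of \citet[Theorem~1]{deng2024} explains when this works. It bounds the downstream excess risk in terms of the pre-training excess risk, the Rademacher complexity of the heads on the learned representation, and the mismatch between the two domains and the two tasks.

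Their proof splits the excess risk into four terms. Three involve only population quantities. The fourth, the estimation error of the head, carries all the probability and is referred to standard results on uniform convergence. The shortest complete treatment of that term previously known to us runs as follows. One introduces an independent copy of the sample and exchanges points between the two copies, to compare the \emph{expected} uniform deviation with the \emph{expected} Rademacher complexity. One checks that the deviation and the empirical complexity both have bounded differences. One removes the expectations with McDiarmid's inequality, which is proved by applying Hoeffding's lemma to the increments of a Doob martingale. Finally, one removes the loss by contraction.

The theorem, however, compares two quantities on the same sample, and we show that the detour through their expectations can be omitted. In a Rademacher sum, replace each loss that has a plus sign by its population mean. The new sum does not depend on the points with a plus sign, so these points form a test set for its maximizer. On the other hand, the average of the new sum over all signs is exactly $n/2$ times the generalization gap. These two observations reduce the problem to a hold-out estimate for a single function.

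\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item (Proof) We prove the theorem of Deng et al.\ without a ghost sample, a symmetrization lemma, a bounded-difference inequality or a union bound. Besides Jensen's and Markov's inequalities, we use Hoeffding's lemma and contraction. The classical route needs these too, and we include their short proofs.
\item (Bound) The constants in front of the complexity, confidence and total variation terms drop from $(4,4,4)$ to $(2,\sqrt2,2)$ (Section~\ref{sec:main}). For vector-valued heads we obtain $(2\sqrt3,\sqrt2,2)$.
\end{itemize}

\section{Additional Related Works}

\textbf{Theory of Pre-training.} The framework, the transferability condition and the theorem reproved here are due to \citet{deng2024}. Related conditions appear in \citet{tripuraneni2020} and \citet{ge2023}. Paying for a change of domain in total variation is standard \citep{bendavid2010}. Our treatment of the population terms is a condensed form of that of Deng et al.; the new part is the treatment of the estimation error.

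\medskip
\noindent\textbf{Theory of Rademacher Bounds.} Data-dependent Rademacher bounds go back to \citet{koltchinskii2001}, \citet{bbl2002} and \citet{bm2002}. The usual proof combines symmetrization with the inequality of \citet{mcdiarmid1989}; see \citet[Theorem~3.3]{mohri2018} or, for a recent account, \citet[Theorem~9.5]{bandeira2026}. It has long been known that one can save a union bound by concentrating the deviation minus the penalty in a single step \citep{bbl2002,koltchinskii2006}. That variant is the route described in the introduction. The contraction principle is due to \citet{lt1991}. We reproduce the coordinatewise proof of \citet{meir2003} and its vector version by \citet{maurer2016}.

\medskip
\noindent\textbf{Theory of Sample Splitting.} Viewing a Rademacher sum as a discrepancy between two parts of the sample is an old idea \citep{bbl2002}. \citet{tolstikhin2015} average over subsamples to prove a symmetrization inequality in expectation, and then apply a separate concentration argument. \citet{syrgkanis2017} uses empirical minimizers on halves of a doubled sample to bound the expected error. Averaging over a random subset to create independence is also familiar from decoupling \citep[Section~6.1]{vershynin2018}. Our last step, which bounds an average of dependent sums by convexity of the exponential, is from \citet[Section~5]{hoeffding1963}; \citet{blum1999} use convexity in the same spirit for cross-validation. What we add is the partly averaged Rademacher sum in \eqref{eq:V} and its use to obtain the tail bound directly. We are not aware of an earlier appearance of this argument.

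\section{A Formal Framework}

We adopt the setting of \citet{deng2024}, with representations $h\in\cH$, decoders $g\in\cG$ and heads $f\in\cF$.

\medskip
\noindent\textbf{Unsupervised pre-training.} Let $\cU$ be the law of a transformed input together with its self-generated label, and let $\cU_\cX$ be its marginal on the input space $\cX$. Write $\cL_\cU(g\circ h)$ for the expected pre-training loss. Pre-training returns a pair $(\hat g,\hat h)$ with excess risk
\[
\cE_\cU(\hat g,\hat h)=\cL_\cU(\hat g\circ\hat h)-\min_{g\in\cG,\,h\in\cH}\cL_\cU(g\circ h).
\]
Let $h^*_\cU$ be a minimizer of $h\mapsto\min_{g}\cL_\cU(g\circ h)$.

\medskip
\noindent\textbf{Supervised fine-tuning.} Given a labeling function $y$, a loss $\phi$ and a distribution $\cP$ on $\cX$, put
\[
\cR_\cP(f\circ h)=\E_{x\sim\cP}\,\phi(f\circ h(x),y(x)),\qquad r_\cP(h)=\min_{f\in\cF}\cR_\cP(f\circ h).
\]
The downstream inputs $x_1,\dots,x_n$ are i.i.d.\ from $\cT$, and $\widehat\cT$ is their empirical distribution. Fine-tuning returns any minimizer $\hat f\in\cF$ of $\cR_{\widehat\cT}(f\circ\hat h)$. The downstream excess risk is
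\[
\cE_\cT(f,h)=\cR_\cT(f\circ h)-\min_{h'\in\cH}r_\cT(h').
\]

\noindent\textbf{Conventions.} As in the original statement and proof, the displayed minima exist, the random quantities considered are measurable, and $(\hat g,\hat h)$ is fixed before the downstream sample is drawn. A random pair independent of that sample is handled by conditioning. We do not assume that any supremum is attained. Heads are real-valued, except in Appendix~\ref{app:vector}, which treats vector-valued heads.

\section{On the Utility of Holding Out}\label{sec:main}

The theorem involves two notions from \citet{deng2024}. Throughout, $\E_\eps$ is the uniform average over $\eps\in\{\pm1\}^n$ with the sample held fixed.

\begin{definition}[{\sffamily Representation-induced Rademacher complexity}]
\begin{align*}
\Rad(\cF\circ\hat h)&=\frac1n\,\E_\eps\sup_{f\in\cF}\sum_{i=1}^n\eps_i\,f\circ\hat h(x_i),\\
\Rad(\phi\circ\cF\circ\hat h)&=\frac1n\,\E_\eps\sup_{f\in\cF}\sum_{i=1}^n\eps_i\,\phi(f\circ\hat h(x_i),y(x_i)).
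\end{align*}
\end{definition}

\begin{definition}[{\sffamily Representation transferability}]\label{def:transfer}
Let $C_\beta,\beta>0$. The two tasks have $(C_\beta,\beta)$ transferability on $h,h'$ under a distribution $\cP$ if
\[
r_\cP(h)-r_\cP(h')\le C_\beta\Big(\min_{g\in\cG}\cL_\cU(g\circ h)-\min_{g\in\cG}\cL_\cU(g\circ h')\Big)^\beta .
\]
\end{definition}

Deng et al.\ display this condition with $\cP=\cT$ and use it in their proof with $\cP=\cU_\cX$. We allow any $\cP$, so both readings are covered.

\begin{theorem}\label{thm:main}
Let $\phi$ take values in $[0,B_\phi]$ and be $G_\phi$-Lipschitz in its first argument. Suppose that $(C_\beta,\beta)$ transferability holds on $\hat h,h^*_\cU$ under $\cP$. For every $n\ge1$ and $\nu\in(0,1)$, with probability at least $1-\nu$,
\begin{align*}
\cE_\cT(\hat f,\hat h)\le{}& C_\beta\,\cE_\cU(\hat g,\hat h)^\beta+2G_\phi\Rad(\cF\circ\hat h)+B_\phi\sqrt{\frac{2\log(1/\nu)}{n}}\\
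&+2B_\phi\TV{\cT-\cP}+\min_{f\in\cF}\cE_\cT(f,h^*_\cU),
\end{align*}
where $\TV{\cT-\cP}=\sup_A|\cT(A)-\cP(A)|$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Rademacher complexities are nonnegative, since each signed sum has mean zero. Hence, for either $\cP=\cU_\cX$ or $\cP=\cT$, the right side is termwise at most
\[
C_\beta\,\cE_\cU(\hat g,\hat h)^\beta+4G_\phi\Rad(\cF\circ\hat h)+4B_\phi\sqrt{\frac{\log(1/\nu)}{n}}+4B_\phi\TV{\cT-\cU_\cX}+\min_{f\in\cF}\cE_\cT(f,h^*_\cU),
\]
which is the bound of \citet[Theorem~1]{deng2024}. Under the reading $\cP=\cT$, the total variation term is not needed at all.

The only probabilistic step is the following lemma, which we prove by holding out the points with a plus sign.

\begin{lemma}[Generalization of the fine-tuned head]\label{lem:holdout}
Let $\phi$ take values in $[0,B_\phi]$. For every $\nu\in(0,1)$, with probability at least $1-\nu$,
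\[
\cR_\cT(\hat f\circ\hat h)-r_\cT(\hat h)\le2\,\Rad(\phi\circ\cF\circ\hat h)+B_\phi\sqrt{\frac{2\log(1/\nu)}{n}}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:holdout}. For each sign vector, the points with a plus sign test a head chosen from the remaining points, and the remaining points test the population minimizer. Each point thus contributes one centered term of range $B_\phi$. This is why no union bound is needed and why the confidence term is just twice Hoeffding's bound for a single function.

\section{Conclusion}

The generalization bound of Deng et al.\ follows from a hold-out estimate averaged over all subsets of the downstream sample, together with contraction and a change of measure. Since Theorem~\ref{thm:main} has the same hypotheses and smaller constants, it can replace the original theorem wherever that is applied. Lemma~\ref{lem:holdout} uses nothing specific to pre-training, so its proof applies to empirical risk minimization with any bounded loss.

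\appendix

\paragraph{Organization} Appendix~\ref{app:basic} proves the two classical inequalities that we use. Appendix~\ref{app:proof} proves Lemma~\ref{lem:holdout} and Theorem~\ref{thm:main}, and then treats vector-valued heads.

\section{Basic Inequalities}\label{app:basic}

\begin{proposition}[Hoeffding's lemma; \citealp{hoeffding1963}]\label{prop:hoeffding}
If $X$ has mean zero and lies in an interval of length $B$, then $\E e^{\lambda X}\le e^{\lambda^2B^2/8}$ for all $\lambda\in\R$.
\end{proposition}

\begin{proof}
The function $\psi(\lambda)=\log\E e^{\lambda X}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under the law reweighted by $e^{\lambda X-\psi(\lambda)}$. This is at most $B^2/4$, because $X$ is within $B/2$ of the midpoint of the interval. Integrate twice.
\end{proof}

\begin{proposition}[Contraction; \citealp{lt1991,meir2003}]\label{prop:contraction}
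If $a_i,b_i:\cF\to\R$ satisfy $|a_i(f)-a_i(f')|\le|b_i(f)-b_i(f')|$ for all $i,f,f'$, then
\[
\E_\eps\sup_f\sum_{i=1}^n\eps_ia_i(f)\le\E_\eps\sup_f\sum_{i=1}^n\eps_ib_i(f).
\]
\end{proposition}

\begin{proof}
For any $u:\cF\to\R$, the symmetry between $f$ and $f'$ gives
\begin{equation}\label{eq:swap}
\sup_f\,(u+a_i)(f)+\sup_{f'}\,(u-a_i)(f')=\sup_{f,f'}\big[u(f)+u(f')+|a_i(f)-a_i(f')|\big].
\end{equation}
The right side does not decrease when $a_i$ is replaced by $b_i$. Make this replacement for $i=1,\dots,n$ in turn, with the other signs fixed and $u=\sum_{j<i}\eps_jb_j+\sum_{j>i}\eps_ja_j$.
\end{proof}

\section{Proof of the Generalization Theorem}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:holdout}}\label{app:holdout}

\begin{proof}
Write $\phi_f(x)=\phi(f\circ\hat h(x),y(x))$, and let $R(f)$ and $\widehat R(f)$ be its means under $\cT$ and $\widehat\cT$. Fix a minimizer $f^*$ of $R$. For $\eps\in\{\pm1\}^n$ let $I=\{i:\eps_i=+1\}$, and define
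\[
S_\eps(f)=\sum_{i=1}^n\eps_i\phi_f(x_i),\qquad
H_\eps(f)=\sum_{i\in I}\big(R(f)-\phi_f(x_i)\big)+\sum_{i\notin I}\big(\phi_{f^*}(x_i)-R(f^*)\big).
\]
When we add the Rademacher sum $S_\eps$ and the hold-out error $H_\eps$, the points indexed by $I$ cancel:
\begin{equation}\label{eq:V}
V_\eps(f):=S_\eps(f)+H_\eps(f)=\sum_{i\in I}R(f)+\sum_{i\notin I}\big(\phi_{f^*}(x_i)-\phi_f(x_i)-R(f^*)\big).
\end{equation}
Put $D_\eps=\sup_fV_\eps(f)-\sup_fS_\eps(f)$.

\medskip
\noindent\textbf{Averaging over splits.} Each index lies in $I$ for half of the sign vectors, so
\[
\E_\eps V_\eps(f)=\frac n2\big(R(f)-R(f^*)+\widehat R(f^*)-\widehat R(f)\big).
\]
Since $\widehat R(\hat f)\le\widehat R(f^*)$, on every sample we have
\begin{equation}\label{eq:pathwise}
\frac n2\big(R(\hat f)-R(f^*)\big)\le\E_\eps\sup_fV_\eps(f)=n\,\Rad(\phi\circ\cF\circ\hat h)+\E_\eps D_\eps .
\end{equation}

\noindent\textbf{Bounding one split.} Fix $\eps$, numbers $\lambda,\eta>0$, and the points $(x_i)_{i\notin I}$. By \eqref{eq:V} this determines the function $V_\eps$. We may therefore pick a head $f_\eta$ with $V_\eps(f_\eta)\ge\sup_fV_\eps(f)-\eta$ that does not depend on $(x_i)_{i\in I}$. For all values of the latter points,
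\[
D_\eps\le\eta+V_\eps(f_\eta)-S_\eps(f_\eta)=\eta+H_\eps(f_\eta).
\]
The terms of $H_\eps(f_\eta)$ with $i\in I$ are independent and centered, and each lies in an interval of length $B_\phi$. Apply Proposition~\ref{prop:hoeffding} to them and let $\eta\to0$:
\[
\E\big[e^{\lambda D_\eps}\,\big|\,(x_i)_{i\notin I}\big]\le e^{|I|\lambda^2B_\phi^2/8}\prod_{i\notin I}e^{\lambda(\phi_{f^*}(x_i)-R(f^*))}.
\]
The same proposition applies to the remaining independent factors, and gives $\E e^{\lambda D_\eps}\le e^{n\lambda^2B_\phi^2/8}$.

\medskip
\noindent\textbf{Bounding the average.} By Markov's and Jensen's inequalities, for $t>0$ and $\lambda=4t/(nB_\phi^2)$,
\[
\mathbb P\big(\E_\eps D_\eps>t\big)\le e^{-\lambda t}\,\E e^{\lambda\E_\eps D_\eps}\le e^{-\lambda t}\,\E_\eps\E e^{\lambda D_\eps}\le e^{-2t^2/(nB_\phi^2)}.
\]
The right side equals $\nu$ at $t=B_\phi\sqrt{n\log(1/\nu)/2}$. Substitute this in \eqref{eq:pathwise} and multiply by $2/n$.
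\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By the definition of $\cE_\cT$,
\[
\cE_\cT(\hat f,\hat h)=\underbrace{\cR_\cT(\hat f\circ\hat h)-r_\cT(\hat h)}_{\textsf{I}}+\underbrace{r_\cT(\hat h)-r_\cT(h^*_\cU)}_{\textsf{II}}+\min_{f\in\cF}\cE_\cT(f,h^*_\cU).
\]

\noindent\textbf{Bounding \textsf{I}.} Proposition~\ref{prop:contraction} with $a_i(f)=\phi_f(x_i)$ and $b_i(f)=G_\phi\,f\circ\hat h(x_i)$ gives
\begin{equation}\label{eq:contract}
\Rad(\phi\circ\cF\circ\hat h)\le G_\phi\Rad(\cF\circ\hat h).
\end{equation}
By Lemma~\ref{lem:holdout}, with probability at least $1-\nu$,
\[
\textsf{I}\le2G_\phi\Rad(\cF\circ\hat h)+B_\phi\sqrt{2\log(1/\nu)/n}.
\]

\noindent\textbf{Bounding \textsf{II}.} Any measurable $w:\cX\to[0,B_\phi]$ satisfies
\[
|\E_\cT w-\E_\cP w|\le\int_0^{B_\phi}|\cT(w>s)-\cP(w>s)|\,ds\le B_\phi\TV{\cT-\cP}.
\]
Taking $w$ to be the loss of $f\circ h$ and minimizing over $f$ gives $|r_\cT(h)-r_\cP(h)|\le B_\phi\TV{\cT-\cP}$ for every $h$. Hence
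\[
\textsf{II}\le r_\cP(\hat h)-r_\cP(h^*_\cU)+2B_\phi\TV{\cT-\cP}\le C_\beta\,\cE_\cU(\hat g,\hat h)^\beta+2B_\phi\TV{\cT-\cP}.
\]
The last step uses Definition~\ref{def:transfer} and $0\le\min_g\cL_\cU(g\circ\hat h)-\min_g\cL_\cU(g\circ h^*_\cU)\le\cE_\cU(\hat g,\hat h)$. Adding the two bounds proves the theorem.
\end{proof}

\subsection{Multi-class}\label{app:vector}

Suppose that the heads take values in $\R^o$ and that $\phi$ is $G_\phi$-Lipschitz for the Euclidean norm. As in the multi-class discussion of Deng et al., the complexity is then defined with independent uniform vectors $\xi_i\in\{\pm1\}^o$:
\[
\Rad(\cF\circ\hat h)=\frac1n\,\E_\xi\sup_f\sum_{i=1}^n\langle\xi_i,f\circ\hat h(x_i)\rangle .
\]
Only \eqref{eq:contract} used real-valued heads, and we adapt it following \citet{maurer2016}. For $v\in\R^o$, the variable $Y=\langle\xi_i,v\rangle$ has $\E Y^2=\|v\|^2$ and $\E Y^4\le3\|v\|^4$. H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ then gives $\|v\|\le\sqrt3\,\E|Y|$. So $a_i(f)=\phi_f(x_i)$ and $b_i(f)=\sqrt3\,G_\phi\langle\xi_i,f\circ\hat h(x_i)\rangle$ satisfy
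\[
|a_i(f)-a_i(f')|\le\E_{\xi_i}|b_i(f)-b_i(f')|.
\]
Insert this in \eqref{eq:swap}, move $\E_{\xi_i}$ outside the supremum, and replace one coordinate at a time as before. Since $\eps_i\xi_i$ has the law of $\xi_i$, we obtain \eqref{eq:contract} with $\sqrt3\,G_\phi$ in place of $G_\phi$. Theorem~\ref{thm:main} therefore holds with complexity term $2\sqrt3\,G_\phi\Rad(\cF\circ\hat h)$. As $2\sqrt3<4$, the original bound follows in this case too.

\end{document}
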